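# Reverse Gauges and Disjunctive Cuts by a Ratio Test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $C\subset\mathbb R^n$ be a closed convex set not containing the origin, and let $q\in C$. Cornuéjols and Lemaréchal proved that three problems associated with cutting off the origin are equivalent: maximizing $q^\top d$ over the reverse polar of $C$, finding the first point of $C$ on the ray through $q$, and minimizing the support function of $C$ under the normalization $q^\top d\geqslant-1$. We obtain this theorem, including the description of the optimal sets, from a single ratio test. The only tool is the separation of a point from $C$. We then deduce the formulas for a finite union of nonempty polyhedra, and recall the link with facets.

**AMS Subject Classification:** 52A41, 90C11

**Key-words:** cutting planes, separation, reverse polar, reverse gauge, disjunctive cut, ratio test

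## 1 Introduction

A cutting-plane method repeatedly meets the following situation:

(i) a relaxation has produced a point, which we take as the origin;

(ii) the feasible points lie in a set $Q$ whose closed convex hull $C$ misses the origin;

(iii) among the inequalities valid for $Q$ and violated at the origin, one must be selected.

The selection can be guided by a point $q\in C$. Cornuéjols and Lemaréchal [6] study three ways of using this point:

– maximize $q^\top d$ over the *reverse polar* of $Q$, a set of cut directions considered by Balas [1];

– move from the origin toward $q$ until $C$ is reached, and support $C$ there;

– look for a most violated inequality under the normalization $q^\top d\geqslant-1$.

Their main result is that, for any nonempty $Q$ with $0\notin C$ and any $q\in C$, these three problems are equivalent. It is stated in Theorems 3.2, 3.4 and 4.2 of [6], together with Lemma 3.1 (all numbers refer to the research report). The proof uses a maximizing sequence, Lagrangian duality under Slater's condition, the conjugate of a support function, and two $\varepsilon$-arguments.

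The present paper proves the same result, under the same assumptions, without any of these. We regard $C$ as the solution set of all its valid inequalities, and ask how far $q$ can be moved toward the origin before one of them fails. An inequality satisfied by both $q$ and the origin never fails on the way. Each of the others gives a ratio, and the infimum of these ratios solves all three problems.

The ingredients have a long history. The ratio test is that of the simplex method. It appears for explicitly described polyhedra in [6, §6.1], where it is deduced from the general theorem; we reverse that order. Ratios of a linear form to a support function occur in Shephard's duality between cost and distance functions [12]. They also occur for pseudo-cones in [9, §2], where the reciprocity between radial and support functions is quoted from [13]. Turning a ratio into a normalized problem is the device of Charnes and Cooper [4], applied to cuts in [8]; see also [3, Lemma 12]. For polyhedra, the geometry of the ray is developed in [2, 5]. Thus neither the theorem nor the ratio is new. Our contribution is a direct derivation of the whole theorem from the ratio, which we have not found in the literature.

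Section 2 fixes the notation, and §3 contains the theorem and its proof. Polyhedra are treated in §4. In §5 we compare the argument with earlier ones. An Appendix gathers the standard facts that we use.

## 2 Reverse polar, visible point and normalization

Throughout, $Q\subset\mathbb R^n$ is nonempty, $C:=\overline{\rm conv}\,(Q)$, and
$$\sigma(d):=\sup_{x\in Q}d^\top x\ \in\ \mathbb R\cup\{+\infty\}$$
is the support function of $Q$. It is positively homogeneous, and it describes $C$ by linear inequalities (see the Appendix):
$$x\in C\quad\Longleftrightarrow\quad d^\top x\leqslant\sigma(d)\ \text{ for all } d\in\mathbb R^n. \tag{1}$$
In particular $\sigma$ is also the support function of $C$, and the normal cone to $C$ at $x\in C$ is
$$\mathrm N_C(x):=\{d:\ d^\top(y-x)\leqslant0\text{ for all }y\in C\}=\{d:\ d^\top x=\sigma(d)\}. \tag{2}$$

Fix $q\in C$. The first problem is posed over the reverse polar $Q^-:=\{d:\sigma(d)\leqslant-1\}$:
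$$\sup\ q^\top d,\qquad \sigma(d)\leqslant-1. \tag{3}$$
Its value $\gamma$ is the *reverse gauge* of $Q$ at $q$, and we call $\Gamma$ its optimal set. The second problem is
$$\sup\ t,\qquad t\geqslant0,\quad q\in tC. \tag{4}$$
If $t^*$ solves it, then $q^*:=q/t^*$ is the *visible point* of $C$ in the direction $q$. The third problem is
$$\inf\ \sigma(d),\qquad q^\top d\geqslant-1, \tag{5}$$
with value $\kappa^*$ and optimal set $D^*$. The sets $\Gamma$ and $D^*$ may be empty.

## 3 The ratio test

**Theorem 3.1** (Cornuéjols and Lemaréchal) *Assume $0\notin C$ and let $q\in C$.*

*(i) Problem (4) has an optimal solution $t^*\in[1,+\infty[$.*

*(ii) There holds $\gamma=-t^*$ and $\kappa^*=-1/t^*$.*

*(iii) With $q^*=q/t^*$, there holds $\Gamma=t^*D^*=\{d\in\mathrm N_C(q^*):\ q^\top d=\gamma\}$.*

*Proof.* Call $d$ a *cut* if $\sigma(d)<0$. By (1), cuts exist because $0\notin C$, and $q^\top d\leqslant\sigma(d)$ for all $d$ because $q\in C$. Hence every cut has a ratio
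$$\rho(d):=\frac{q^\top d}{\sigma(d)}\geqslant1,$$
which is unchanged by positive scaling of $d$. Set $t^*:=\inf\{\rho(d): d\text{ is a cut}\}\in[1,+\infty[$.

(i) Let $t\geqslant1$. By (1), $q\in tC$ means that $q^\top d\leqslant t\sigma(d)$ for all $d$. When $\sigma(d)\geqslant0$, this inequality follows from $q^\top d\leqslant\sigma(d)$. When $\sigma(d)<0$, it reads $t\leqslant\rho(d)$. So $q\in tC$ if and only if $t\leqslant t^*$.

(ii) Since $q\in t^*C$, we have
$$q^\top d\leqslant t^*\sigma(d)\leqslant-t^*\quad\text{for $d$ feasible in (3)}, \tag{6}$$
$$\sigma(d)\geqslant q^\top d/t^*\geqslant-1/t^*\quad\text{for $d$ feasible in (5)}. \tag{7}$$
A cut scaled to $\sigma(d)=-1$ has value $-\rho(d)$ in (3). Scaled to $q^\top d=-1$, it has value $-1/\rho(d)$ in (5). By the definition of $t^*$, both bounds are therefore sharp.

(iii) The optimal $d$ are those giving equality throughout (6), respectively (7). By (2), the first equality in each line means $d\in\mathrm N_C(q^*)$. Given this, the second means $q^\top d=-t^*$, respectively $q^\top d=-1$. Since $\mathrm N_C(q^*)$ is a cone, (iii) follows. □

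Statement (i) is Lemma 3.1 of [6], and (ii), (iii) are Theorems 3.2, 3.4 and 4.2 of [6]. The proof also shows that the constraints in (3) and (5) can be made equalities, which is Lemma 4.1 of [6].

Geometrically, the hyperplane $d^\top x=\sigma(d)$ of a cut meets the segment $[0,q]$ at $q/\rho(d)$. A point moving from the origin to $q$ enters $C$ as soon as it has reached all these hyperplanes, and this happens at $q^*$. Problems (3) and (5) both search for a last hyperplane to be reached, with two different scalings of $d$.

**Remark 3.2** There need not be a last hyperplane, and the proof does not require one. Take the example of [6, §4]: $C$ is the unit disc centered at $(1,1)$, and $q=(1,0)$. The cuts of unit length are $d=-(\sin\theta,\cos\theta)$ with $0<\theta<\pi/2$, and
$$\rho(d)=\frac{\sin\theta}{\sin\theta+\cos\theta-1}.$$
This ratio exceeds $1$ and tends to $1$ as $\theta\to0$. Thus $t^*=1$ is attained in (4), while $\Gamma=D^*=\emptyset$. □

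## 4 Polyhedra

### 4.1 Unions of polyhedra

If $Q$ is the union of nonempty sets $Q_1,\dots,Q_k$ with support functions $\sigma_i$, then $\sigma=\max_i\sigma_i$. Substituting this in Theorem 3.1 gives Theorems 5.3 and 5.5 of [6]. Suppose in addition that
$$Q_i=\{x\in\mathbb R^n:\ A_ix\leqslant b_i\}\neq\emptyset,\qquad i=1,\dots,k. \tag{8}$$
Linear programming duality then gives, for any real $\beta$,
$$\sigma_i(d)\leqslant\beta\quad\Longleftrightarrow\quad d=A_i^\top u_i\ \text{ and }\ b_i^\top u_i\leqslant\beta\ \text{ for some }u_i\geqslant0. \tag{9}$$
Using (9) twice, we recover Theorems 6.6 and 6.8 of [6], where $k=2$. No extended formulation of $C$ has to be established first.

**Corollary 4.1** *Let $Q$ be the union of the polyhedra (8). Assume $0\notin C$ and let $q\in C$.*

*(i) The number $t^*=-\gamma$ is the optimal value of*
$$\max\ \sum_i t_i,\qquad \sum_i q_i=q,\qquad A_iq_i\leqslant t_ib_i\ \text{ and }\ t_i\geqslant0\ \text{ for all }i. \tag{10}$$

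*(ii) The set $\Gamma$ is nonempty. It consists of the $d$ with $q^\top d=\gamma$ for which there are $u_1,\dots,u_k\geqslant0$ satisfying*
$$d=A_i^\top u_i\quad\text{and}\quad(A_iq^*-b_i)^\top u_i\geqslant0\qquad\text{for all }i.$$

*Proof.* (i) With $\beta=-1$ in (9), problem (3) becomes the linear program
$$\max\ q^\top d,\qquad d-A_i^\top u_i=0,\quad b_i^\top u_i\leqslant-1,\quad u_i\geqslant0\quad\text{for all }i.$$
Its value $-t^*$ is finite by Theorem 3.1, so it has an optimal solution and $\Gamma\neq\emptyset$. Give multipliers $q_i$ to the equations and $t_i\geqslant0$ to the constraints $b_i^\top u_i\leqslant-1$. The dual program minimizes $-\sum_it_i$ under the constraints of (10).

(ii) The property $d\in\mathrm N_C(q^*)$ means $\sigma_i(d)\leqslant d^\top q^*$ for all $i$. Apply (9) with $\beta=d^\top q^*$, then Theorem 3.1(iii). □

### 4.2 Facets

The reason for optimizing over $Q^-$ is the correspondence between its extreme points and facets; see [1] and [6, Theorem 6.2]. For completeness, we prove it by the usual perturbation argument.

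Let $L$ be the linear span of $C$. Projecting $d\in Q^-$ orthogonally onto $L$ and dividing by $-\sigma(d)$ does not change the face that $d$ exposes. We may therefore assume $d\in L$ and $\sigma(d)=-1$.

**Proposition 4.2** *Let $C$ be a polyhedron with $0\notin C$. Let $d\in L$ satisfy $\sigma(d)=-1$, and set $F:=\{x\in C: d^\top x=-1\}$. Then $d$ is an extreme point of $Q^-\cap L$ if and only if $F$ spans $L$. This last property means that $F$ is a facet of $C$ if $0\in{\rm aff}\,(C)$, and that $F=C$ otherwise.*

*Proof.* Write $C={\rm conv}\,\{x^i\}+{\rm cone}\,\{r^j\}$ with finitely many generators. Then $F\neq\emptyset$, and $Q^-$ is defined by the inequalities $z^\top x^i\leqslant-1$ and $z^\top r^j\leqslant0$ in the variable $z$.

The point $d$ fails to be extreme exactly when $d\pm e\in Q^-$ for some nonzero $e\in L$. Such an $e$ satisfies $\pm e^\top x\leqslant0$ for $x\in F$, so it is orthogonal to $F$. Conversely, let $e\in L$ be nonzero and orthogonal to $F$. Each $x^i$ whose inequality is active at $d$ lies in $F$, and each active $r^j$ is a difference of two points of $F$. Hence $e$ is orthogonal to all of them, and $d\pm\varepsilon e\in Q^-$ for small $\varepsilon>0$. This proves the equivalence.

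Since $0\notin{\rm aff}\,(F)$, the face $F$ spans $L$ if and only if $\dim F=\dim L-1$. Finally, $\dim C$ equals $\dim L$ if $0\in{\rm aff}\,(C)$, and $\dim L-1$ otherwise. □

**Remark 4.3** A facet is here a face of dimension $\dim C-1$. With this convention the second alternative, which is absent from [6, Theorem 6.2], is needed. For the segment joining $(1,0)$ and $(1,1)$, the only extreme point of $Q^-$ is $(-1,0)$, and it exposes the whole segment. The same distinction is made in [3, 5]. □

## 5 Conclusion

The proof of Theorem 3.1 rests on one observation: for $q\in C$ and $t\geqslant1$, only the cuts can exclude $q/t$ from $C$. The rest consists of division and scaling.

The shortest other route known to us goes through the bipolar identity $(Q^-)^-=\bigcup_{t\geqslant1}tC$, recalled in [7, Theorem 2.8] and [11, Lemma 6]. Its direct proof separates $C$ from a compact segment $[0,x]$, so that the resulting hyperplane also cuts off the origin; this argument appears in [11, proof of Theorem 17]. The identity yields the value of (3). Attainment in (4) then comes from a closedness argument, and (5) still has to be related to (3).

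That route is already shorter than the one in [6]. The ratio test removes three further steps:

– No segment has to be separated from $C$. The plain description (1) suffices, because the inequalities that do not cut off the origin are redundant on $[0,q]$.

– No argument is needed for attainment in (4). The feasible $t\geqslant1$ are computed outright, and they form the interval $[1,t^*]$.

– No equivalence between (3) and (5) has to be proved. Their values are $-\inf\rho$ and $-1/\inf\rho$, and their optimal sets are the equality cases of the same inequality $q^\top d\leqslant t^*\sigma(d)$.

## Appendix: standard facts

**Separation.** We prove (1), the only result used in §3. Each set $\{y:d^\top y\leqslant\sigma(d)\}$ is closed and convex and contains $Q$, so it contains $C$. Conversely, let $x\notin C$, let $p$ be a point of $C$ nearest to $x$, and set $d:=x-p\neq0$. For $y\in C$ and $0<\theta\leqslant1$ we have $\|d-\theta(y-p)\|^2\geqslant\|d\|^2$. Expanding, dividing by $\theta$ and letting $\theta\to0$ gives $d^\top y\leqslant d^\top p$. Hence $\sigma(d)\leqslant d^\top p=d^\top x-\|d\|^2<d^\top x$.

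**Linear programming.** Section 4 uses two further facts [10, Chap. 7].

– If a linear program is feasible and has a finite value, then it and its dual have optimal solutions, with equal values. Applied to $\max\{d^\top x:A_ix\leqslant b_i\}$, this gives "$\Rightarrow$" in (9); the converse is immediate.

– A nonempty polyhedron is the sum of the convex hull of finitely many points and the cone generated by finitely many vectors.
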